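# Rotary Selectivity as a Mountain Pass: Extrapolation Limits for Every Frequency Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** How sharply a rotary attention head can single out one offset is an extrapolation problem for an exponential sum with prescribed frequencies. Herter conjectured that the logarithm of this selectivity on a window $[\Delta_0,L]$ scales as $\Phi\,g(R)$. Here $\Phi=d/(2\ln b)$ is formed from the head dimension and the base, and $R=L/\Delta_0$. We give matching upper and lower bounds. As in that conjecture, the coefficients are unrestricted.

First, for *every* set of $N$ real frequencies, we determine up to a factor $(Nx)^{O(1)}$ how large a sum bounded by $1$ on $[-1,1]$ can become on $[1,x]$. The exponent is the height of a mountain pass of a logarithmic potential. Second, we compute this height for the geometric ladder. When $b\ge4$, $L\le b\Phi$, $L-\Delta_0\ge 3d$ and $R$ is bounded away from $1$, this gives the log-selectivity up to an additive $O(\ln L)$. On Herter's effective subspace it yields the conjectured law with the same additive error and an explicit $g$, where $g(R)\sqrt R\to8.12\ldots$. Third, for the whole head both the conjecture and the claimed dependence on $\Phi$ alone are false. In the range above, for $R\ge7$ and $d\to\infty$ with $L/d$ fixed, raising the base increases selectivity exponentially.

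## 1 Introduction

Under rotary position embeddings (RoPE) [12], an attention logit is a trigonometric sum in the offset $\Delta$. Its frequencies $\theta_j=b^{-2j/d}$, $0\le j<d/2$, are fixed, and the query and key supply its coefficients. Herter [5] measures the resolving power of a head by its *selectivity* $\varrho$. This is the largest logit at $\Delta=0$ among logits bounded by $1$ on $[\Delta_0,L]$.

Proposition 5.3 of [5] discards the frequencies with $\theta_jL<\Phi$, where $\Phi=d/(2\ln b)$. It concludes that, for $L<b\Phi$, selectivity depends on $(b,d)$ only through $\Phi$. Conjecture 5.6 then proposes $\ln\varrho\asymp\Phi\,g(L/\Delta_0)$ for an undetermined decreasing function $g$.

Worst-case extrapolation inequalities cannot decide these statements. Zhang [16] recently proved that a sum of $N$ exponentials with real frequencies satisfies $|f(x)|\lesssim Ne^{4N\operatorname{arcosh}x}\|f\|_{L^2[-1,1]}$. The exponent has the right order when the frequencies collide, but for other frequency sets there is no growth at all. We find the correct exponent for each individual set.

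**The governing quantity.** The window $[-1,1]$ resolves frequencies up to density $1/\pi$. Spread the given frequencies along the line until their density nowhere exceeds this value, and let $v$ be the resulting change in logarithmic potential. Tilt $v$ by adding $(x-1)\operatorname{Im}w$. The exponent is the highest level that a path from the real axis to $i\infty$ can maintain on this landscape.

**Contributions.**

1. **A two-sided law for every schedule** (Section 3). The pass height gives the extrapolation constant on $[1,x]$ up to a factor $(Nx)^{O(1)}$. No separation or bandwidth assumption is needed.
2. **An explicit resolution law** (Sections 4 and 5). For the geometric ladder, in the range stated in the abstract, we compute $\ln\varrho$ up to $O(\ln L)$. This identifies the function $g$ on the subspace retained in [5].
3. **Failure of the exchange rate between base and dimension** (Section 6). Heads with equal $\Phi$ can differ in selectivity by a factor exponential in $d$. The discarded slow frequencies account for the difference.

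## 2 Setup

**Selectivity as extrapolation.** Let $\mathcal F_{b,d}$ be the real span of the functions $\cos\theta_j\Delta$ and $\sin\theta_j\Delta$. Following [5], put
$$\varrho(b,d;\Delta_0,L)=\sup\{f(0): f\in\mathcal F_{b,d},\ |f|\le1\text{ on }[\Delta_0,L]\}.$$
For a set $\Lambda\subset\mathbb R$ of $N\ge2$ points and $x=1+\delta>1$, put
$$M_\Lambda(x)=\sup\Big\{\|f\|_{[-1,x]}:\ f(t)=\sum_{\lambda\in\Lambda}c_\lambda e^{-i\lambda t},\ \|f\|_{[-1,1]}\le1\Big\},$$
where $\|\cdot\|_I$ is the supremum norm on $I$.

Write $T=L-\Delta_0$ and $R=L/\Delta_0$. The reflection and rescaling that take $[\Delta_0,L]$ to $[-1,1]$ take offset $0$ to $x=(R+1)/(R-1)$. They take any schedule $(\theta_j)$ to $\Lambda=\{\pm T\theta_j/2\}$. Complex coefficients gain nothing, since one can rotate the phase and take real parts. So $M_\Lambda(x)$ is the largest logit attainable anywhere on $[0,L]$ under the sidelobe constraint.

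**The landscape.** Throughout, $w=s+iy$, $\mathbb H=\{y>0\}$, and $F_\mu$ is the distribution function of a measure $\mu$. A finite set is identified with its counting measure. The letter $C$ denotes absolute constants unless stated otherwise.

**Definition 2.1 (Profile).** Let $\sigma$ be a compactly supported positive measure on $\mathbb R$ of mass $N$. A *profile* of $\sigma$ is a function
$$v(w)=\int\ln|w-t|\,d(\kappa-\sigma)(t)$$
with the following properties.

- The measure $\kappa$ has mass $N$ and a density in $[0,1/\pi]$ that is $O(t^{-2})$.
- We have $v\ge0$ on $\mathbb C$.
- We have $\kappa=dt/\pi$ on the open set $\{t\in\mathbb R:v(t)>0\}$.

**Lemma 2.2 (Basic properties).** *Every such $\sigma$ has exactly one profile. It is harmonic in $\mathbb H$, and there it satisfies:*

(a) $\|F_\kappa-F_\sigma\|_2\le CN^{3/2}$ *and* $v\le CN^2/y$;

(b) $|\nabla v|\le\min(v,2N)/y$, $\ \partial_yv\le1$, *and* $\int y|w-t|^{-2}d\sigma(t)\le1+v/y$;

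(c) *if $t$ is real and $v(t)=0$, then $v(t+iy)\le y$.*

The proof is in Appendix A.

**Definition 2.3 (Pass height).** Put $h(w)=v(w)+\delta y$. A *ridge* is a path in $\mathbb H$ along which $y\to0$ at one end and $y\to\infty$ at the other. Define
$$V_\sigma(x)=\sup_{\text{ridges }\gamma}\ \inf_\gamma h .$$

Every ridge crosses every horizontal line in $\mathbb H$. Lemma 2.2(a) therefore gives $0\le V_\sigma(x)\le CN\sqrt\delta$.

## 3 Arbitrary Schedules: The Mountain-Pass Law

**Theorem 3.1 (Mountain-pass law).** *For every set $\Lambda$ of $N\ge2$ real numbers and every $x>1$,*
$$|\ln M_\Lambda(x)-V_\Lambda(x)|\le C\ln(Nx).$$
*More generally, let $\sigma$ be as in Definition 2.1, with $|F_\sigma-F_\Lambda|\le1$ and $\int|F_\sigma-F_\Lambda|\le D$. Then*
$$|\ln M_\Lambda(x)-V_\sigma(x)|\le C\ln(Nx+D).$$

We prove the second statement, which contains the first. Put $Z=Nx+D$, $V=V_\sigma(x)$ and $y_0=1/x$. Write $\alpha\preceq\alpha'$ for $\alpha\le Z^C\alpha'$.

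Translating $\Lambda$ and $\sigma$ together changes neither $M_\Lambda$ nor $V$. We may therefore assume $\operatorname{dist}(\Lambda,\pi\mathbb Z)\ge1/N$, since the bad shifts in one period have measure at most $2$.

**A rational model of the profile.** The first step rounds $\kappa$ to the lattice $\pi\mathbb Z$.

**Lemma 3.2 (Rounding).** *There are a set $S\subset\pi\mathbb Z$ of $N$ points and a number $1\le H\preceq1$ such that each point of $S$ is within $H$ of $\Lambda$, and*
$$B(w)=\frac{\prod_{\mu\in S}(w-\mu)}{\prod_{\lambda\in\Lambda}(w-\lambda)}$$
*has the following properties.*

(i) $|B(w)-1|\le H/\operatorname{dist}(w,\Lambda)$ *when* $\operatorname{dist}(w,\Lambda)\ge H$.

(ii) $\big|\ln|B(w)|-v(w)\big|\le C\ln Z$ *when* $y\ge y_0$.

(iii) $1/|B'(\mu)|\preceq1$ *for* $\mu\in S$.

(iv) $|B(n)|\preceq1$ *for* $n\in\pi\mathbb Z$.

*Proof.* For $1\le j\le N$, let $\xi_j$ be the least solution of $F_\kappa(\xi)=j-\frac12$. The density bound gives $\xi_{j+1}-\xi_j\ge\pi$. The points $\mu_j=\pi\lfloor\xi_j/\pi\rfloor$ are therefore distinct, and they form $S$.

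(i) The counting function $F_\xi$ of the $\xi_j$ is a nearest integer to $F_\kappa$. Hence $|F_\xi-F_\kappa|\le|F_\Lambda-F_\kappa|$. The right side has $L^2$ norm at most $\sqrt D+CN^{3/2}$. List $\Lambda$ in increasing order. Since $F_\xi-F_\Lambda$ is integer-valued,
$$\sum_j|\xi_j-\lambda_j|=\|F_\xi-F_\Lambda\|_1\le\|F_\xi-F_\Lambda\|_2^2\preceq1.$$
Take $H=1+2\sum_j|\mu_j-\lambda_j|$. Then (i) follows from $B=\prod_j\big(1+\frac{\lambda_j-\mu_j}{w-\lambda_j}\big)$.

(ii) Let $\omega=(F_S-F_\kappa)-(F_\Lambda-F_\sigma)$. Then $|\omega|\le\frac52$ and $\|\omega\|_2\preceq1$. Integration by parts gives
$$\ln|B(w)|-v(w)=\operatorname{Re}\int\frac{\omega(t)}{w-t}\,dt .$$
The range $|t-s|\le1+\|\omega\|_2^2$ contributes $O(\ln Z)$. The rest contributes $O(1)$ by Cauchy–Schwarz.

(iii) Comparing factors gives
$$|B(\mu+i)|\le|B'(\mu)|\prod_{k\ge1}\big(1+(\pi k)^{-2}\big).$$
Now use (ii) and $v\ge0$.

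(iv) Let $n\in\pi\mathbb Z\setminus S$. If $v$ were positive on $[n,n+\pi]$, then $F_\kappa$ would have slope $1/\pi$ near this interval. Some $\xi_j$ would then lie in $[n,n+\pi)$, which would put $n$ in $S$. So $v$ has a zero in $[n,n+\pi]$.

Lemma 2.2(c) and Harnack's inequality give $v(n+i)\le C$. By Lemma 2.2(b) and $|F_\sigma-F_\Lambda|\le1$,
$$\sum_\lambda\frac1{1+(n-\lambda)^2}\le2+\int\frac{d\sigma(t)}{1+(n-t)^2}\le C.$$
For $|z|\ge1/N$ we have $\ln(1+z^{-2})\le C\ln Z/(1+z^2)$. Consequently
$$|B(n)|\le|B(n+i)|\prod_\lambda\big(1+(n-\lambda)^{-2}\big)^{1/2}\preceq1.\qquad\square$$

**From sums to rational functions.** To $f=\sum c_\lambda e^{-i\lambda t}$ attach
$$r(w)=\sum_\lambda\frac{c_\lambda\sin\lambda}{w-\lambda},\qquad \check r(t)=\sum_\lambda c_\lambda\sin\lambda\;e^{-i\lambda t},\qquad G=\|\check r\|_{[0,\delta]}.$$
Every rational function with simple poles in $\Lambda$ that vanishes at infinity arises in this way.

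For $n\in\pi\mathbb Z$ we have $\frac12\int_{-1}^1f(t)e^{int}dt=-r(n)\cos n$. Also $f(t+1)-f(t-1)=-2i\check r(t)$. Hence
$$\sum_{n\in\pi\mathbb Z}|r(n)|^2=\frac12\int_{-1}^1|f|^2,\qquad G\le\|f\|_{[-1,x]}\le\|f\|_{[-1,1]}+(x+1)G. \tag{1}$$

Tile the plane by closed grid squares of side $1/(5Nx)$, with $y=y_0$ as a grid line. By Lemma 2.2(b), $h$ varies by less than $1$ on each square above that line.

Call $w$ *far* if $\operatorname{dist}(w,\Lambda)\ge2H$. By (i) and (ii), there is $E=O(\ln Z)$ such that $v\le E$ at all far points with $y\ge y_0$.

*Proof of Theorem 3.1: upper bound.* Let $\|f\|_{[-1,1]}\le1$. Then $|r|\le1$ on $S$ by (1). Partial fractions for $r/B$, together with (iii), give
$$r(w)=B(w)\sum_{\mu\in S}\frac{r(\mu)}{B'(\mu)(w-\mu)},\qquad |r(w)|\preceq\frac{|B(w)|}{\operatorname{dist}(w,S)}. \tag{2}$$

Call a square above $y=y_0$ *high* if $h>V+E+1$ on it. Let $\Omega_1$ be the union of the high squares joined to the line $y=y_0$ by chains of adjacent high squares.

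The set $\Omega_1$ contains no far point. Otherwise, take a path in $\Omega_1$ from the line to such a point. Extend it vertically down from its start, which loses at most $1$ because $\partial_yh\le x$. Extend it vertically up from its end, which loses at most $E$ because $h\ge\delta y$. The result is a ridge on which $\inf h>V$, a contradiction.

Let $\Omega_0$ be the union of the squares below $y=y_0$ that come within $3H$ of $\Lambda$. The region $\Omega=\Omega_0\cup\Omega_1$ consists of $\preceq1$ squares and contains $\Lambda$ in its interior. Thus
$$\check r(t)=\frac1{2\pi i}\int_{\partial\Omega}r(w)e^{-iwt}\,dw .$$
Let $0\le t\le\delta$. There are two kinds of boundary edge.

- An edge in $\{y\ge y_0\}$ borders a square above the line that is not high. There $h\le V+E+2$. By (2) and (ii), the integrand is $\preceq e^{h}\preceq e^V$.
- Any other edge lies in $\{y\le y_0\}$, at distance at least $3H$ from $\Lambda$. By (2) and (i), the integrand is $\preceq1$.

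Hence $G\preceq e^V$, and (1) gives $M_\Lambda(x)\preceq e^V$. $\square$

*Proof of Theorem 3.1: lower bound.* If $\delta\le N^{-2}$, then $V\le C$, and $M_\Lambda\ge1$ suffices. Assume $\delta>N^{-2}$.

Choose the sum $f$ for which $r=B-1$. By (i), (iv) and (1), $\|f\|_{L^2[-1,1]}\preceq1$. Sums of $N$ exponentials with real frequencies satisfy $\|f\|_{[0,1]}\le\frac{\pi N}2\|f\|_{L^2[0,1]}$ [4, Theorem 2.3]. So $\|f\|_{[-1,1]}\preceq1$, and therefore $1+G\preceq M_\Lambda(x)$. It remains to prove $e^V\preceq1+G$.

In $\mathbb H$ we have $B(w)=1-i\int_0^\infty\check r(t)e^{iwt}dt$. Splitting the integral at $\delta$ gives
$$B=A+e^{i\delta w}\tilde r,\qquad A(w)=1-i\int_0^\delta\check r(t)e^{iwt}dt,$$
where $\tilde r$ is rational, has poles in $\Lambda$, and vanishes at infinity. In $\mathbb H$, both $|A|$ and $|A'|$ are $\preceq1+G$.

The function $Q=A/B$ is holomorphic in $\mathbb H$ and tends to $1$ as $y\to\infty$. Its derivative satisfies
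$$BQ'=A'-A\frac{B'}B=e^{i\delta w}P,\qquad P=\tilde r\frac{B'}B-\tilde r'-i\delta\tilde r .$$
On the line $y=y_0$ we have $|B'/B|\le2Nx$. The middle expression therefore shows that $|P|\preceq1+G$ there.

But $P$ is rational, has only real poles, and vanishes at infinity. By the maximum principle, the same bound holds for all $y\ge y_0$. With (ii), this gives
$$|Q'|\preceq(1+G)\,e^{-h}\qquad(y\ge y_0). \tag{3}$$

Take a ridge on which $h\ge V-1$. Follow it from its last point $w_0$ on $y=y_0$ to its first far point $w_1$, which may equal $w_0$. This arc meets $\preceq1$ squares. It can therefore be replaced by a path of length $\preceq1$ in $\{y\ge y_0\}$ on which $h\ge V-2$.

Continue vertically upward from $w_1$. Since $\delta\operatorname{Im}w_1\ge V-1-E$, this ray satisfies
$$\int e^{-h}\,dy\le\delta^{-1}e^{-\delta\operatorname{Im}w_1}\preceq e^{-V}.$$
Integrating (3) along the whole path gives $|1-Q(w_0)|\preceq(1+G)e^{-V}$.

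On the other hand, $v(w_0)\ge V-2$, so (ii) gives $|Q(w_0)|\preceq(1+G)e^{-V}$. Adding the two estimates yields $1\preceq(1+G)e^{-V}$. $\square$

**Remark 3.3 (Why an interval is needed).** For general $\Lambda$, the maximum over $[1,x]$ cannot be replaced by the value at $x$. Take $\Lambda=\{0,\varepsilon,\dots,(N-1)\varepsilon\}$ with $\varepsilon<1$, and $x=2\pi/\varepsilon$. Every sum has $f(x)=f(0)$. Yet $(1-e^{-i\varepsilon t})^{N-1}$ shows that $M_\Lambda(x)\ge(2/\varepsilon)^{N-1}$. For the rotary ladder we recover the value at the endpoint in Section 5.

## 4 The Geometric Ladder: An Exact Solution

A geometric ladder has frequency density proportional to $1/|t|$. We compute the pass for this density on the parameter range
$$\mathcal D=\{(a,x):\ 0<a\le0.55,\ x>1,\ ax\le5/4\}.$$

Let $\tau=\tau(a)>3$ solve $2\tau=a\cosh\tau$. For $\operatorname{Re}\eta>0$ and $|\operatorname{Im}\eta|<\pi/2$, put
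$$\ell_\eta(z)=2\operatorname{artanh}(\tanh\eta\,\tanh z).$$
Consider the equation
$$\cosh\eta-\frac{\sinh\eta}{2\tau}\,\ell_\eta(\tau)=x. \tag{4}$$

**Theorem 4.1 (The pass of the ladder).** *For $(a,x)\in\mathcal D$, equation (4) has exactly two roots in the half-strip, counted with multiplicity. Let $\eta$ be the smaller root if they are real, and either root otherwise. Define*
$$W(a,x)=\operatorname{Re}\Big[\int_0^\tau\ell_\eta(z)\tanh z\,dz-\ell_\eta(\tau)\Big]. \tag{5}$$
*If $\sigma=dt/|t|$ on $a\le|t|\le\bar a$, with any $\bar a\ge2\tau$, then $V_\sigma(x)=W(a,x)$.*

*Proof.* **Step 1: the profile.** Let $\beta=2\tau$. Let $q(w)=\sqrt{\beta^2-w^2}$ be the principal branch, and put $q_a=q(a)=\beta\tanh\tau>2$. Define
$$u(w)=\operatorname{Re}q(w)-\int_a^\beta\ln\left|\frac{q(w)+q(t)}{q(w)-q(t)}\right|\frac{dt}t,\qquad v=|y|-u. \tag{6}$$
The function $v$ is continuous, even in $s$ and in $y$, and harmonic off $\mathbb R$. It vanishes for real $|s|\ge\beta$ and tends to $0$ at infinity.

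Differentiate (6) and substitute $p=q(t)$. Using $\operatorname{artanh}(q_a/\beta)=\beta/2$, one finds in $\mathbb H$
$$X:=u_y+iu_s=\frac iw\,(q-\ell),\qquad \ell=\ln\frac{q+q_a}{q-q_a}. \tag{7}$$
We have $X(0)=0$, and $X=1+O(w^{-2})$ at infinity. For $s>0$ the boundary values are as follows.

| range | $\operatorname{Re}X$ | $\operatorname{Im}X$ |
|---|---|---|
| $0<s<a$ | $0$ | $(q-\ell)/s$ |
| $a<s<\beta$ | $\pi/s$ | $\big(q-2\operatorname{artanh}(q/q_a)\big)/s$ |
| $s>\beta$ | $\big(p+2\arctan(q_a/p)\big)/s$, where $p=\sqrt{s^2-\beta^2}$ | $0$ |

On $(0,a)$, $q$ decreases from $\beta$ while $\ell$ increases from $\beta$. So $\operatorname{Im}X<0$ there.

The function $q-2\operatorname{artanh}(q/q_a)$ is concave in $q$. It vanishes with positive slope at $q=0$ and tends to $-\infty$ as $q\to q_a$. So $\operatorname{Im}X$ changes sign exactly once on $(a,\beta)$, at a point $s_0$.

Thus $v$ increases on $[0,s_0]$ and decreases to $0$ on $[s_0,\beta]$. Moreover
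$$v(0)=2\int_0^\tau z\tanh z\,dz-2\tau\ge\tau^2-1-2\tau>0 .$$
Hence $v\ge0$ on $\mathbb R$, and therefore on $\mathbb C$.

For real $s>\beta$ we have $\pi/s\le X\le1$. The upper bound holds because $v\ge0=v(s)$. The lower bound holds because $p\ge2\arctan(p/q_a)$.

The measure $\kappa=\sigma+\pi^{-1}(1-\operatorname{Re}X)\,dt$ therefore has density $1/\pi$ on $[-\beta,\beta]$. Elsewhere its density lies in $[0,1/\pi]$, and it is $O(t^{-2})$. The distributional Laplacian of $v$ is $2\pi(\kappa-\sigma)$, and $v\to0$ at infinity. By Liouville's theorem, $v$ is the profile of $\sigma$.

**Step 2: the critical points.** At $s=2a$ we have
$$q\ge2\tau-\frac{8\tau}{\cosh^2\tau}>2\tau-1,\qquad \operatorname{Re}\ell\le\ln\Big(\tfrac43\cosh^2\tau\Big)<2\tau-1.$$
So $s_0<2a$. On $\mathcal D$ it follows that $1<x<\pi/s_0$.

The critical points of $h=xy-u$ are the solutions of $X=x$. Traverse the real axis, with small indentations at $\pm a$. Near $\pm a$ we have $|\operatorname{Im}X|\to\infty$. By the table and the symmetry $X(-\bar w)=\overline{X(w)}$, the image curve meets the ray $[x,\infty)$ only at $w=\pm s_0$. It crosses upward both times.

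By the argument principle, there are exactly two critical points in $\mathbb H$, counted with multiplicity. Either both lie on the imaginary axis, or they are mirror images in it. Let $w_*$ be the higher one in the first case, and the right-hand one in the second.

**Step 3: the pass is at $w_*$.** Let $U=\{w\in\overline{\mathbb H}:h(w)>h(w_*)\}$. Outside a large disc $h$ increases with $y$. So $U$ has a single unbounded component $U_\infty$.

Every bounded component meets $\mathbb R$, by the maximum principle. Every component that meets $\mathbb R$ contains $s_0$ or $-s_0$, by the monotonicity in Step 1.

At least two sectors of $U$ meet at $w_*$, and they lie in different components. Otherwise a Jordan curve in $U\cup\{w_*\}$ would enclose points where $h<h(w_*)$, contrary to the minimum principle. So $U$ is disconnected.

If $U_\infty$ met $\mathbb R$, then by symmetry it would contain both $\pm s_0$, and $U$ would be connected. Thus $U_\infty$ misses $\mathbb R$, and $V_\sigma(x)\le h(w_*)$.

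Next, one of the sectors lies in $U_\infty$. If $w_*$ is on the imaginary axis, then $\partial_yh=x-X>0$ on the axis above it, and the claim follows. Suppose instead that $w_*$ is off the axis and the claim fails. The two sectors then lie in distinct components containing $s_0$ and $-s_0$. The component containing $-s_0$ crosses the imaginary axis to reach $w_*$. It is therefore symmetric and also contains $s_0$, a contradiction.

Another sector lies in a bounded component, which meets $\mathbb R$. Joining the two sectors through $w_*$ gives a ridge with $h\ge h(w_*)$. Hence $V_\sigma(x)=h(w_*)$.

**Step 4: the formula.** The map $w=i\beta/\sinh\eta$ takes the half-strip conformally onto $\mathbb H$. It gives $q=\beta\coth\eta$ and $\ell=\ell_\eta(\tau)$, and it turns $X=x$ into (4).

With $t=\beta/\cosh z$, the integral in (6) becomes the real part of the integral in (5). Finally, (7) gives $xy-\operatorname{Re}q=-\operatorname{Re}\ell$ at $w_*$. $\square$

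**Lemma 4.2 (Dependence on the parameters).** *The function $W$ is continuously differentiable on $\mathcal D$, with*
$$\partial_xW=\operatorname{Im}w_*>0,\qquad a\,\partial_aW=-\operatorname{Re}\ell_\eta(\tau)<0. \tag{8}$$
*The root $\eta$ is real when $x\le4/3$. For $x\le x_1$, with constants depending only on $x_1$,*
$$W\asymp\delta\,\partial_xW\asymp\tau\sqrt\delta,\qquad |a\,\partial_aW|\lesssim\sqrt\delta. \tag{9}$$

*Proof.* Differentiate (6) in $\beta$, holding $a$ and $w$ fixed. The result is
$$\operatorname{Re}\frac\beta{q(w)}\Big(1-2\int_a^\beta\frac{dt}{t\,q(t)}\Big)=\operatorname{Re}\frac\beta{q(w)}\Big(1-\frac{2\tau}\beta\Big)=0.$$
So at fixed $w$ we have $a\,\partial_ah=-\operatorname{Re}\ell$ and $\partial_xh=y$. Also $\operatorname{Re}\ell>0$, because $\operatorname{Re}q>0$.

The point $w_*$ depends continuously on $(a,x)$, by Rouché's theorem. Near a critical point, simple or double,
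$$|h(w)-h(w_*)|\lesssim|w-w_*|\,|\nabla h(w)|.$$
Apply this with $w$ equal to the critical point for nearby parameters. There $\nabla h$ is of the order of the parameter change. The motion of $w_*$ therefore contributes nothing to first order, which proves (8).

For real $\eta$ we have $0<\ell_\eta(\tau)\le2\eta$. So the left side of (4) lies between $\cosh\eta-\tau^{-1}\eta\sinh\eta$ and $\cosh\eta$. For $\eta\le2$ it consequently lies between $1+\eta^2/12$ and $1+\eta^2$. Thus, when $x\le4/3$, the root $\eta$ is real and $\eta\asymp\sqrt\delta$.

Now let $4/3\le x\le x_1$, and put $\eta_1=\operatorname{arcosh}(2x_1)$. If $\tau\ge2\eta_1$, the same bounds show that $\eta$ is real and lies in $[\operatorname{arcosh}x,\eta_1]$. The remaining parameters form a compact set.

In all cases, $\operatorname{Im}w_*\asymp\tau/\sqrt\delta$ and $\operatorname{Re}\ell_\eta(\tau)\lesssim\sqrt\delta$. Since $W\to0$ as $x\to1$, integrating in $x$ gives (9). $\square$

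## 5 The Resolution Law

**Theorem 5.1 (Selectivity of a rotary head).** *Fix $R_0>1$. Suppose that $b\ge4$, $L\le b\Phi$, $L-\Delta_0\ge3d$ and $L/\Delta_0\ge R_0$. Then*
$$\ln\varrho(b,d;\Delta_0,L)=\Phi\,W\!\Big(\frac{L-\Delta_0}{2b\Phi},\ \frac{L+\Delta_0}{L-\Delta_0}\Big)+O_{R_0}(\ln L). \tag{10}$$

*Proof.* Constants may depend on $R_0$. Call the two arguments of $W$ in (10) $a$ and $x$. The hypothesis $L\le b\Phi$ gives $a<\frac12$ and $ax<1$.

Take $\Lambda=\{\pm T\theta_j/2\}$, and let $\sigma=\Phi\,dt/|t|$ on $T/(2b)\le|t|\le T/2$. Each ladder step has $\sigma$-mass $1$ and carries one frequency. So Theorem 3.1 applies with $D=T$.

Up to scaling by $\Phi$, this is the measure of Theorem 4.1 with $\bar a=ab$. The condition $\bar a\ge2\tau$ says $b\ge\cosh\tau$. If it failed, then since $z/\cosh z$ decreases for $z\ge\operatorname{arcosh}4$, we would have
$$\frac T{4b\Phi}=\frac\tau{\cosh\tau}<\frac{\operatorname{arcosh}b}b .$$
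This gives $T<4\Phi\ln(2b)\le3d$, contrary to hypothesis.

Write $\varrho(T,\Delta)$ for the selectivity on the window $[\Delta,\Delta+T]$. Put $M(T,\Delta_0)=\sup_{0\le\Delta\le\Delta_0}\varrho(T,\Delta)$. By translation invariance, $M(T,\Delta_0)=M_\Lambda(x)$. Scaling the profile by $\Phi$ scales the pass by $\Phi$, so
$$\ln M(T,\Delta_0)=Y+O(\ln L),\qquad Y=\Phi W(a,x). \tag{11}$$
This proves the upper bound in (10).

For the lower bound, let $K$ be a large constant. If $Y\le K^2\ln L$, then $\varrho\ge1$ suffices. Otherwise put
$$\varepsilon=\frac{K\ln L}Y\le\frac1K,\qquad T'=T+\varepsilon\Delta_0,\qquad \Delta'=(1-\varepsilon)\Delta_0 .$$
For large $K$, the parameters attached to $(T',\Delta_0)$ and $(T',\Delta')$ remain in $\mathcal D$. The condition $b\ge\cosh\tau$ persists, since $\tau$ decreases as $T$ grows. So (11) applies to both pairs, and (9) gives
$$\ln M(T',\Delta_0)=Y+O(K\ln L),$$
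$$\ln M(T',\Delta_0)-\ln M(T',\Delta')\ge(cK-C)\ln L>0 .$$
The supremum defining $M(T',\Delta_0)$ may therefore be restricted to $\Delta\in[\Delta',\Delta_0]$. For such $\Delta$, the window $[\Delta,\Delta+T']$ contains $[\Delta_0,L]$. Hence $\varrho(T,\Delta_0)\ge M(T',\Delta_0)$. $\square$

Conjecture 5.6 of [5] is formulated after restricting to the frequencies with $\theta_jL\ge\Phi$. Let $\varrho_{\rm eff}$ denote the selectivity of that subspace.

**Corollary 5.2 (The conjectured function).** *For each $R_0>1$ there is $C_0$ such that, if $\Phi\ge1$, $C_0\Phi\le L<b\Phi$ and $R\ge R_0$, then*
$$\ln\varrho_{\rm eff}=\Phi\,g(R)+O_{R_0}(\ln L),\qquad g(R)=W\!\Big(\frac{R-1}{2R},\ \frac{R+1}{R-1}\Big).$$
*The function $g$ is positive and strictly decreasing on $(1,\infty)$. If $\tau_0=3.259\ldots$ is the larger root of $\cosh\tau_0=4\tau_0$, then*
$$\lim_{R\to\infty}\sqrt R\,g(R)=4\sqrt{\tau_0(\tau_0-2\tanh\tau_0)}=8.12\ldots$$

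*Proof.* The subspace has $J=\lfloor\Phi\ln(L/\Phi)\rfloor+1$ frequencies. It is itself a rotary head, with dimension $2J$, base $b'=e^{J/\Phi}$, and the same $\Phi$. We have $L/\Phi<b'\le e^{1/\Phi}L/\Phi$.

For large $C_0$, Theorem 5.1 applies to this head. Its parameter $a$ is within a factor $e^{1/\Phi}$ of $(R-1)/(2R)$. By (9), this difference changes $\Phi W$ by $O(1)$. Positivity and monotonicity follow from (8) and (9).

As $\eta\to0$, we have $\ell_\eta(z)=2\eta\tanh z+O(\eta^3)$. Equations (4) and (5) then give
$$\delta\sim\frac{\tau-2\tanh\tau}{2\tau}\,\eta^2,\qquad W\sim2(\tau-2\tanh\tau)\,\eta .$$
Finally, $\delta\sim2/R$ and $\tau\to\tau_0$ as $R\to\infty$. $\square$

## 6 Design Consequences

For the whole head, (10) contains a further parameter, $L/(b\Phi)$, which records how far the ladder extends below the scale of the window.

**Corollary 6.1 (Dependence on the base).** *Fix $b\ge4$, $R>1$ and the ratio $L/d$, with*
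$$\frac{3R}{R-1}\le\frac Ld\le\frac b{2\ln b},$$
*and let $d\to\infty$. Then $\Phi^{-1}\ln\varrho\to W(a,x)$, where $a=(T/d)\ln b/b$. Moreover:*

(i) *If $T\ge6d$, then $\varrho(b^2,2d;\Delta_0,L)\ge e^{cd}\varrho(b,d;\Delta_0,L)$ for some $c>0$ and all large $d$. The two heads have the same $\Phi$.*

(ii) *As $b\to\infty$, the limit $W(a,x)$ is asymptotic to $2\ln b\cdot\operatorname{arcosh}x$. So no function $g$ satisfies $\ln\varrho\asymp\Phi\,g(R)$ with constants independent of $b$.*

(iii) *If $R\ge7$, then $\lim_d d^{-1}\ln\varrho$ is strictly increasing in $b$.*

*Proof.* The limit follows from Theorem 5.1.

For (i), the second head has parameter $a/b$, and $W(a/b,x)>W(a,x)$ by (8).

For (ii), we have $\tau\sim\ln b$. The proof of Lemma 4.2 shows that $\eta$ is real and bounded for large $\tau$. Equation (4) then gives $\cosh\eta\to x$, and (5) gives $W\sim2\tau\eta$.

For (iii), we have $x\le4/3$, so $\eta$ is real. Write $\ell=\ell_\eta(\tau)$. By (8),
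$$\frac{\partial}{\partial\ln b}\,\frac W{\ln b}=\frac{\ell\,(\ln b-1)-W}{\ln^2b}.$$
Since $\ell_\eta(z)$ increases in $z$, equation (5) gives $W<\ell\,(\ln\cosh\tau-1)$. The proof of Theorem 5.1 showed that $\cosh\tau\le b$. So the derivative is positive. $\square$

**The exchange rate.** Part (i) disproves Proposition 5.3 of [5] for selectivity as defined there. Part (ii) disproves Conjecture 5.6 for the whole head. Part (iii) reverses, in this range, the conclusion that a larger base costs selectivity.

The argument in [5] drops the slow frequencies because they are nearly linearly dependent on the window. With free coefficients, that near-dependence is what permits exponential growth outside it.

**Which frequencies matter.** The proof of Theorem 5.1 uses the top of the ladder only through $\bar a\ge2\tau$. So (10) remains true after deleting every frequency above the smallest $\theta_j\ge4\tau\Phi/T$. The fast frequencies contribute at most a polynomial factor in $L$.

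## 7 Related Work

**Rotary embeddings.** The extremal problem, the parameter $\Phi$ and the conjecture are due to Herter [5]. Men et al. [7] relate the base to context length through the sign of a cosine sum. Wu, Liu and Jadbabaie [14] analyse the range and resolution of individual frequencies. Wu, Du and Peng [15] study a trade-off between semantic stability and positional sensitivity. These works concern quantities other than $\varrho$.

**Exponential sums.** Bounds depending only on the number of frequencies go back to Turán [13] and Nazarov [8]. Chen and Price [2] asked for the Chebyshev order of growth near the window, and Zhang [16] established it. Theorem 3.1 adds a matching lower bound and the exact exponent for each frequency set, at the price of an unspecified polynomial factor. Barnett [1] and Shah and Urschel [10] study exponential rates for condition numbers of Fourier and Vandermonde matrices. Those measure the stability of coefficients, whereas $M_\Lambda(x)$ measures growth at a given distance.

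**Sources of the method.** Definition 2.1 is a constrained equilibrium problem of the kind introduced by Rakhmanov [9] and developed by Dragnev and Saff [3]. Koosis [6] used a related obstacle problem to construct multipliers of exponential type. Differentiating $A/B$ to keep both small factors in (3) adapts the Wronskian argument behind the Mason–Stothers theorem [11].

## 8 Limitations

The constants in the error terms are not explicit. The leading term of (10) has order $\Phi\tau/\sqrt R$, and it dominates only when this is large compared with $\ln L$. In particular, we neither certify numerical values at $d=128$ nor determine $\varrho$ when it is merely polynomial. The explicit formula is proved only in the range of Theorem 5.1.

Offsets are real and coefficients are unrestricted, as in [5]. Attaining selectivity $\varrho$ requires coefficients of $\ell^1$ norm at least $\varrho$. The upper bounds therefore apply to every head, but the lower bounds need not be attainable under norm or precision constraints. We make no claim about trained models, and we do not address the first-passage conjecture of [5].

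## References

[1] A. H. Barnett. How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix? arXiv:2004.09643, 2020.

[2] X. Chen and E. Price. Estimating the frequency of a clustered signal. *ICALP*, 2019.

[3] P. D. Dragnev and E. B. Saff. Constrained energy problems with applications to orthogonal polynomials of a discrete variable. *J. Anal. Math.* 72, 1997.

[4] T. Erdélyi. Inequalities for exponential sums. arXiv:1602.02315, 2016.

[5] J. Herter. Rotary attention as an exponential sum: decay laws and resolution limits for RoPE. Preprint.

[6] P. Koosis. La plus petite majorante surharmonique et son rapport avec l'existence des fonctions entières de type exponentiel jouant le rôle de multiplicateurs. *Ann. Inst. Fourier* 33, 1983.

[7] X. Men, M. Xu, et al. Base of RoPE bounds context length. *NeurIPS*, 2024.

[8] F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.* 5, 1994.

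[9] E. A. Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* 187, 1996.

[10] R. Shah and J. Urschel. On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices. arXiv:2604.15135, 2026.

[11] W. W. Stothers. Polynomial identities and Hauptmoduln. *Quart. J. Math.* 32, 1981.

[12] J. Su et al. RoFormer: enhanced transformer with rotary position embedding. *Neurocomputing* 568, 2024.

[13] P. Turán. *On a New Method of Analysis and Its Applications*. Wiley, 1984.

[14] X. Wu, S. Liu and A. Jadbabaie. How data shapes RoPE frequency usage: from positional scale matching to length generalization. arXiv:2607.07678, 2026.

[15] Y. Wu, Y. Du and H. Peng. RoPE at the end of its rope? Theory, diagnosis, and mitigation of long-context failures. arXiv:2609.39929, 2026.

[16] R. Zhang. Optimal extrapolation bounds for sparse Fourier sums. arXiv:2607.10501, 2026.

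## A The Profile: Proof of Lemma 2.2

**Existence.** Let $p(w)=\int\ln|w-t|\,d\sigma(t)$. Consider the subharmonic functions $\varphi$ on $\mathbb C$ with $\varphi+p\le|y|$.

To exhibit one, put
$$u_1(w)=\operatorname{Re}\sqrt{1-w^2}-\ln\left|\frac{1+\sqrt{1-w^2}}w\right|.$$
Its Riesz measure is a unit atom at $0$ plus the density $\sqrt{t^2-1}/(\pi|t|)$ on $|t|>1$. The function $|y|-u_1$ is the Poisson integral of a nonnegative integrable function supported on $[-1,1]$. So $u_0(w)=\int u_1((w-t)/N)\,d\sigma(t)$ satisfies
$$u_0\le|y|,\qquad |y|-u_0=O(|y|/|w|^2)\ \text{ at infinity},$$
and $u_0-p$ belongs to the family.

Let $\varphi^*$ be the regularised upper envelope of the family. The inequality $\varphi^*+p\le|y|$ holds almost everywhere, and hence everywhere by taking disc means. Put $u=\varphi^*+p$ and $v=|y|-u$. Then $v$ is lower semicontinuous and even in $y$, and $0\le v\le|y|-u_0$.

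Near a point where $v>0$, semicontinuity provides a constant strictly between $\varphi^*$ and $|y|-p$. Poisson modification on a small disc then shows that $\varphi^*$ is harmonic there. In each open half-plane, $v$ is superharmonic and nonnegative, so it is either positive or identically zero. Hence the Riesz measure $\nu$ of $\varphi^*$ is carried by $\{t\in\mathbb R:v(t)=0\}$.

At such a point $t$, Jensen's formula and $u\le|y|$ give
$$\int_0^{\varepsilon}(\nu+\sigma)([t-z,t+z])\,\frac{dz}z\le\frac{2\varepsilon}\pi .$$
So the lower density of $\nu$ is at most $1/\pi$ on a set that carries $\nu$. By differentiation of measures, $\nu\le dt/\pi$.

Set $\kappa=dt/\pi-\nu$. It has density in $[0,1/\pi]$ and equals $dt/\pi$ where $v>0$. For large $|t|$ its density is $\pi^{-1}\partial_yv=O(t^{-2})$. The Laplacian of $v$ is $2\pi(\kappa-\sigma)$, and $v\to0$ at infinity. Liouville's theorem now gives both the integral representation and $\kappa(\mathbb R)=N$.

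**Uniqueness.** Let $v$ and $v'$ be profiles, with measures $\kappa$ and $\kappa'$. Since $\kappa\ge\kappa'$ where $v>0$, and conversely where $v'>0$,
$$\int(v-v')\,d(\kappa-\kappa')\ge0.$$
This integral is minus the logarithmic energy of the zero-mass measure $\kappa-\kappa'$. That energy is positive unless $\kappa=\kappa'$.

**Estimates.** Let $\phi=F_\kappa-F_\sigma$. Then $|\phi|\le N$, $\phi=O(1/|t|)$, and
$$v(w)=\operatorname{Re}\int\frac{\phi(t)}{w-t}\,dt.$$
Thus $v|_{\mathbb R}$ is $\pi$ times the Hilbert transform of $\phi$, and $v$ is the Poisson integral of $v|_{\mathbb R}$.

The set $\{v>0\}\cap\mathbb R$ has measure at most $\pi N$. Hölder's inequality and the $L^4$ boundedness of the Hilbert transform give
$$\pi^2\|\phi\|_2^2=\|v\|_2^2\le(\pi N)^{1/2}\|v\|_4^2\le CN^{1/2}\|\phi\|_4^2\le CN^{3/2}\|\phi\|_2 .$$
Hence $\|\phi\|_2\le CN^{3/2}$ and $\|v\|_1\le CN^2$. This proves (a).

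The bound $|\nabla v|\le v/y$ is Harnack's inequality, and $|\nabla v|\le2N/y$ follows from the integral representation. Also
$$\partial_yv=\int\frac{y\,d\kappa(t)}{|w-t|^2}-\int\frac{y\,d\sigma(t)}{|w-t|^2},$$
and the first integral is at most $1$. This proves (b).

Finally, $v(t+iy)\to v(t)$ as $y\downarrow0$, by monotone convergence. Integrating $\partial_yv\le1$ proves (c). $\square$
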